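# Elicitable Prediction Intervals with a Prescribed Midpoint or Endpoint: Sharp Coverage Bounds and a Characterisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fissler, Frongillo, Hlavinová and Rudloff conjectured that an $\alpha$-prediction interval whose midpoint or endpoint is an identifiable functional is in general not elicitable, quantile endpoints apart. We determine how far their results in this direction can be improved. We work on any convex class of distributions with positive densities that contains the Gaussians, and assume no regularity of the score in the forecast.

First, even rough calibration is impossible. If an elicitable interval of mixture-continuous length is centred at the mean, an expectile or a Huber functional, its coverage cannot be bounded away from both 0 and 1. Under a moment condition, the smallest worst-case coverage error of such intervals is exactly $\min(\alpha,1-\alpha)$. For the median it is $\min(\alpha,1-\alpha,1/4)$.

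Second, we consider exact coverage and any non-constant, mixture-continuous, identifiable functional. The interval centred at it is elicitable if and only if its length is a function of its midpoint. For endpoints, quantiles are not the only exception. Suppose that the identification function is locally bounded in the observation, and that each value of the endpoint occurs with at least two lengths. Then the interval is elicitable if and only if the endpoint is a weighted quantile whose log-weight has locally bounded variation.

## 1 Introduction

Forecasts are often issued as a central value together with a margin, such as an expected demand plus or minus some number of units. To compare competing forecasts of this kind, one needs a scoring function whose expectation is uniquely minimised by the correct report. That is, the interval has to be elicitable. One would also like it to contain the outcome with a prescribed probability $\alpha$.

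Intervals between two quantiles meet both requirements (Gneiting & Raftery, 2007). Fissler, Frongillo, Hlavinová and Rudloff (2021, Section 4.3) asked what happens if the midpoint or an endpoint is a general identifiable functional, which we shall call the *anchor*. Under richness conditions, their Propositions 4.10 and 4.12 exclude strictly consistent scores with twice continuously differentiable expectations. They conjectured that such intervals are in general not elicitable.

This leaves open which anchors are exceptions once smoothness is dropped. It also leaves open whether the obstruction is of any size. A forecaster aiming at 90% coverage might be content with an elicitable interval whose coverage always lies between 89% and 91%.

Our first main result, Theorem 3.1, shows that no such compromise is available for intervals of mixture-continuous length centred at the mean. Their coverage cannot even be kept between 1% and 99%. The same holds for expectiles and Huber functionals. For the $\beta$-quantile, any compact subinterval of $(0,1)$ containing all coverage probabilities has length at least $\min(\beta,1-\beta)$. Corollary 3.2 shows that the resulting bounds on the coverage error are attained under a moment condition. In particular, for $\alpha\ge1/2$, Chebyshev's interval is worst-case optimal among these mean-centred intervals.

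Section 4 treats exact coverage for non-constant, mixture-continuous anchors. Theorem 4.4 confirms the conjecture for midpoints, apart from the degenerate case in which the midpoint determines the length. For endpoints, we construct an infinite-dimensional family of further elicitable intervals. Theorem 4.5 shows that there are no others, under the local boundedness and non-degeneracy conditions stated in the abstract. The translation equivariant members of this family start at a quantile of an Esscher transform (Corollary 4.7). We discuss related work in Section 5 and defer technical proofs to the Appendix.

## 2 Scoring functions without smoothness

### 2.1 Notation

Throughout, $\alpha\in(0,1)$, and $\mathcal M$ is a convex class of distributions on $\mathbb R$ with almost everywhere positive Lebesgue densities that contains all non-degenerate Gaussian distributions. The smallest such class consists of the finite Gaussian mixtures. We identify distributions with their distribution functions.

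A function $h$ is *integrable* if it is integrable under every $F\in\mathcal M$, and we then write $\bar h(F)=\int h\,\mathrm dF$. Relations between functions of the observation $y$ hold Lebesgue almost everywhere. We write $\|\cdot\|$ for the $L^1$-norm of the standard Gaussian distribution, and $\|g\|=\sup_{|\lambda|=1}\|\lambda^\intercal g\|$ for vector-valued $g$. The constant $C$ may change from line to line.

A scoring function for a functional $T$ is a family of integrable functions $S_z=S(z,\cdot)$, indexed by a set containing the range of $T$. Nothing is assumed about the dependence on $z$. It is *strictly consistent* if $\bar S_{T(F)}(F)<\bar S_z(F)$ whenever $z\ne T(F)$, and $T$ is then *elicitable*. A family of integrable functions $V_x=V(x,\cdot)$ is a *strict identification function* for a real-valued functional $l$ if $\bar V_x(F)=0$ is equivalent to $l(F)=x$. A functional is *mixture-continuous* if it is continuous along every segment $s\mapsto(1-s)F_0+sF_1$.

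### 2.2 A pointwise form of consistency

For integrable $h$,
$$\bar h\ge0\text{ on }\mathcal M\quad\Longrightarrow\quad h\ge0. \tag{2.1}$$
Indeed, $\bar h(\mathcal N(y,s^2))\to h(y)$ as $s\to0$ at every Lebesgue point $y$. The tails do not contribute, since the density of $\mathcal N(y,s^2)$ relative to $\mathcal N(y,1)$ tends to zero uniformly outside $[y-1,y+1]$.

**Definition 2.1.** A vector $g=(g_1,\dots,g_k)^\intercal$ of integrable functions is *balanced* if there is no $\lambda\neq0$ with $\lambda^\intercal g\ge0$.

**Lemma 2.2.**

(i) *The vector $g$ is balanced if and only if its components are linearly independent and $\bar g(F)=0$ for some $F\in\mathcal M$. In that case, $0$ is an interior point of $\bar g(\mathcal M)$.*

(ii) *If $g$ is balanced, there is $c>0$ with $\|(\lambda^\intercal g)^+\|\ge c|\lambda|$ for all $\lambda$. Every $g'$ with $\|g'-g\|\le c/2$ satisfies the same bound with $c/2$.*

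(iii) *Let $g$ be balanced and $D$ integrable. If $\bar D(F)\ge0$ whenever $\bar g(F)=0$, then $D\ge\lambda^\intercal g$ for some $\lambda$.*

*Proof.* (i) If $g$ is balanced, then by (2.1) the convex set $\bar g(\mathcal M)$ lies in no closed half-space with $0$ on its boundary. Hence $0$ is an interior point. Conversely, $\lambda^\intercal g\ge0$ and $\bar g(F)=0$ force $\lambda^\intercal g=0$, since $F$ has a positive density.

(ii) This follows from compactness of the unit sphere and the triangle inequality.

(iii) Separate the convex set $\{(\bar g(F),\bar D(F))\mid F\in\mathcal M\}$ from $\{0\}\times(-\infty,0)$. This gives $(\lambda,\lambda_0)\ne0$ with $\lambda_0\ge0$ and $\lambda_0\bar D\ge\lambda^\intercal\bar g$ on $\mathcal M$. By (i), $\lambda_0>0$. Now apply (2.1). ∎

## 3 Prediction intervals with approximate coverage

Let $V(x,y)=\psi(x-y)$, where each $V_x$ is integrable and one of the following holds.

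- **(L)** $\psi$ is non-decreasing and locally Lipschitz, and $s\psi(s)>0$ for $s\ne0$.
- **(Q)** $\psi(s)=\mathbb 1\{s\ge0\}-\beta$ for some $\beta\in(0,1)$.

In either case, $x\mapsto\bar V_x(F)$ is continuous and strictly increasing, with a unique zero $l(F)$. Case (L) includes the mean, expectiles and Huber functionals. Case (Q) gives the quantile $q_\beta$.

For $z=(x,t)$, put $I(z)=[x-t,x+t]$. We consider functionals $T=(l,b)$ with an arbitrary radius $b\colon\mathcal M\to[0,\infty)$.

### 3.1 The lower bound

**Theorem 3.1.** *Let $b$ be mixture-continuous and let $T=(l,b)$ be elicitable. Let $\alpha_1$ and $\alpha_2$ be the infimum and the supremum of the coverage $F(I(T(F)))$ over $F\in\mathcal M$.*

(i) *Under (L), $\alpha_1=0$ or $\alpha_2=1$.*

(ii) *Under (Q), $\alpha_1=0$ or $\alpha_2=1$ or $\alpha_2-\alpha_1\ge\min(\beta,1-\beta)$.*

The proof compares overlapping intervals neither of which contains the other. If the coverage is confined, their scores differ by a multiple of $V_x$, up to an error of second order. Two nested intervals can be joined by a fine zigzag of such pairs, and so the score cannot distinguish them.

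*Proof.* Suppose that $0<\alpha_1\le\alpha_2<1$ and, under (Q), that $\alpha_2-\alpha_1<\min(\beta,1-\beta)$. Let $S$ be strictly consistent. Write $z\prec z'$ if $x'-x>|t'-t|$, which means that both endpoints move strictly to the right.

For $r\in(0,1]$, let $R=(-r/4,r/4)\times(3r/4,5r/4)$. Put $d=\min(\psi(1),-\psi(-1))>0$. For $z\in R$, we have $V_x\ge d$ on $[-2,-3/2]$ and $V_x\le-d$ on $[3/2,2]$.

Let $E=[-2,2]$ under (L), and $E=[-2,2]\setminus[-1/4,1/4]$ under (Q). Write $\|\cdot\|_E$ for the essential supremum norm on $E$. In both cases, $\|V_x\|_E\le C$ and $\|V_{x'}-V_x\|_E\le C|x'-x|$ for $z,z'\in R$.

*Step 1.* We show that, for suitable $r$ and $c>0$,
$$\operatorname*{ess\,sup}_E\big\{\lambda V_x+\mu(\mathbb 1_{I(z)}-a)+\mu'(\mathbb 1_{I(z')}-a')\big\}\ge c\,(|\lambda|+|\mu|+|\mu'|) \tag{3.1}$$
for all $z\prec z'$ in $R$, all $a,a'\in[\alpha_1,\alpha_2]$ and all real $\lambda,\mu,\mu'$.

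Under (L), let $L$ be a Lipschitz constant of $\psi$ on $[-3,3]$, and put $\kappa=\min(\alpha_1,1-\alpha_2)$. The pair $(\mathbb 1_{I(z)},\mathbb 1_{I(z')})$ takes each of its four possible values on a subset of $[-2r,2r]$ of positive measure, and there $|V_x|\le3Lr$. The left side of (3.1) is therefore at least
$$\kappa(|\mu|+|\mu'|)-3Lr|\lambda|.$$
Looking at $|y|\ge3/2$, it is also at least $d|\lambda|-|\mu|-|\mu'|$. Adding $\kappa/2$ times the second bound to the first proves (3.1) when $3Lr<\kappa d/2$.

Under (Q), take $r=1$. On the left half of $E$, we have $V_x=1-\beta$, and the pair of indicators takes the values $(0,0)$, $(1,0)$ and $(1,1)$. On the right half, $V_x=-\beta$, and the values are $(1,1)$, $(0,1)$ and $(0,0)$. Each occurs on a set of positive measure. Let $P\subset\mathbb R^3$ be the convex hull of these six values of $(V_x,\mathbb 1_{I(z)},\mathbb 1_{I(z')})$. Its section at first coordinate zero is
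$$\{(a,a')\in[0,1]^2\mid-(1-\beta)\le a-a'\le\beta\},$$
and $P$ has points on both sides of this section. Hence the compact set $\{0\}\times[\alpha_1,\alpha_2]^2$ lies in the interior of $P$, which gives (3.1).

Taking $\mu'=0$ shows that $(V_x,\mathbb 1_{I(z)}-a)^\intercal$ is balanced for all $z\in R$ and $a\in[\alpha_1,\alpha_2]$.

*Step 2.* Fix $z=(x,t)\in R$. By Lemma 2.2(i), the sets
$$\mathcal O=\{F\mid l(F)=x,\ F(I(z))>\alpha_2\},\qquad \mathcal U=\{F\mid l(F)=x,\ F(I(z))<\alpha_1\}$$
are non-empty. We have $b<t$ on $\mathcal O$ and $b>t$ on $\mathcal U$. By mixture-continuity, every segment from $\mathcal O$ to $\mathcal U$ meets $T^{-1}(z)$. In particular, $z$ is in the range of $T$.

If $D$ is integrable and $\bar D\ge0$ on $T^{-1}(z)$, it follows that $\bar D\ge0$ on all of $\mathcal O$ or on all of $\mathcal U$. Taking limits along segments, $\bar D\ge0$ on $\{F\mid l(F)=x,\ F(I(z))=a\}$ for $a=\alpha_2$ or for $a=\alpha_1$. Lemma 2.2(iii) then applies to $D$.

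Using this at both $z$ and $z'\in R$, we obtain
$$\lambda V_x+\mu(\mathbb 1_{I(z)}-a)\ \le\ S_{z'}-S_z\ \le\ \lambda'V_{x'}+\mu'(\mathbb 1_{I(z')}-a') \tag{3.2}$$
on $\mathbb R$. Here $a,a'\in\{\alpha_1,\alpha_2\}$ and the four real coefficients depend on $z$ and $z'$.

*Step 3.* Let $z\prec z'$. By (3.2),
$$(\lambda-\lambda')V_x+\mu(\mathbb 1_{I(z)}-a)-\mu'(\mathbb 1_{I(z')}-a')\le\lambda'(V_{x'}-V_x).$$
If $\lambda'<0$, the right side is non-positive, so (3.1) makes all coefficients on the left vanish. This is impossible, because the right side is negative on $(x,x')$. Thus $\lambda'\ge0$, and (3.1) gives
$$|\lambda-\lambda'|+|\mu|+|\mu'|\le C(x'-x)\lambda'.$$
Returning to (3.2), we find
$$\|S_{z'}-S_z-\lambda'V_x\|_E\le C(x'-x)\lambda'.$$

Put $p(z)=\int_{-2}^{-3/2}S(z,y)\,\mathrm dy$. After replacing $R$ by a smaller concentric square, the last estimate implies $p(z')-p(z)\ge d\lambda'/4$. Consequently, for $z\prec z'$ in $R$,
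$$p(z)\le p(z'),\qquad \operatorname{dist}_E(S_{z'}-S_z,\mathbb RV_x)\le C(x'-x)\big(p(z')-p(z)\big), \tag{3.3}$$
where the distance is taken in $\|\cdot\|_E$.

*Step 4.* Choose $\varepsilon>0$ with $[-5\varepsilon,5\varepsilon]\times[r,r+\varepsilon]\subset R$. Each $z\in[0,3\varepsilon]\times[r,r+\varepsilon]$ satisfies $(-5\varepsilon,r)\prec z\prec(5\varepsilon,r)$. On this rectangle, $|p|$ is therefore bounded by some $M$, and $p$ is non-decreasing in $x$.

For $n\in\mathbb N$, let $h=\varepsilon/n$ and $t_i=r+ih$. For $x\in[0,\varepsilon]$, define
$$K_x=S_{(x,r+\varepsilon)}-S_{(x,r)},\qquad G_n(x)=\sum_{i=0}^{n-1}\big(p(x+2h,t_i)-p(x,t_i)\big)\ge0.$$
Both $(x,t_i)$ and $(x,t_{i+1})$ precede $(x+2h,t_i)$. Applying (3.3) to these pairs and summing over $i$ gives
$$\operatorname{dist}_E(K_x,\mathbb RV_x)\le Ch\big(2G_n(x)+p(x,r)-p(x,r+\varepsilon)\big)\le Ch\,(G_n(x)+M).$$
Each summand of $G_n$ has integral at most $4Mh$ over $[0,\varepsilon]$, so $\int_0^\varepsilon G_n\le4M\varepsilon$. By Fatou's lemma, there is an $x$ with $\liminf_nG_n(x)<\infty$. For this $x$, we get $K_x=kV_x$ on $E$ for some $k\in\mathbb R$.

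Finally, apply (3.2) to $z=(x,r)$ and $z'=(x,r+\varepsilon)$. On $E$, its left inequality reads $(\lambda-k)V_x+\mu(\mathbb 1_{I(z)}-a)\le0$. By (3.1), $\lambda=k$ and $\mu=0$. In the same way, $\lambda'=k$ and $\mu'=0$. Hence $K_x=kV_x$ on all of $\mathbb R$. The reports $z$ and $z'$ then have the same expected score under any $F\in T^{-1}(z)$, contradicting strict consistency. ∎

### 3.2 Sharpness

Put $\rho(s)=\int_0^s\psi(u)\,\mathrm du$.

**Corollary 3.2.** *Suppose that $\rho(x-\cdot)$ is integrable for all $x$. Taking the minimum over all mixture-continuous $b$ for which $T=(l,b)$ is elicitable, we have*
$$\min_b\ \sup_{F\in\mathcal M}\big|F(I(T(F)))-\alpha\big|=\begin{cases}\min(\alpha,\,1-\alpha)&\text{under (L)},\\[2pt] \min\big(\alpha,\,1-\alpha,\,\tfrac\beta2,\,\tfrac{1-\beta}2\big)&\text{under (Q)}.\end{cases}$$

*Proof.* The lower bound follows from Theorem 3.1. The choice $b=0$ is elicited by $\rho(x-y)+t$, $t\ge0$, and has error $\alpha$.

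Next, let $e(F)=\min_x\int\rho(x-y)\,\mathrm dF(y)>0$. Along segments, $e$ is concave and upper semicontinuous, hence continuous. The pair $(l,e)$ is elicited by $\rho(x-y)/e+\log e$. The function $\rho_0(s)=\min(\rho(s),\rho(-s))$ is an increasing homeomorphism of $(0,\infty)$. Thus $b=\rho_0^{-1}(e/(1-\alpha))$ is admissible. By Markov's inequality its coverage is at least $\alpha$, so its error is at most $1-\alpha$. For the mean, this is Chebyshev's interval.

Under (Q), it remains to treat the case $\beta\le1/2$ and $\beta/2<\min(\alpha,1-\alpha)$, the construction for $\beta>1/2$ being its mirror image. Take $b=q_{\alpha+\beta/2}-q_\beta$. Then $T$ is a bijective image of a pair of quantiles, and its coverage lies between $\alpha-\beta/2$ and $\alpha+\beta/2$. ∎

**Remark 3.3.** Mixture-continuity cannot be omitted. For each $F$, the radii with coverage error below a given $\varepsilon$ include an interval with rational endpoints. Choose pairwise disjoint Cantor sets, one in each such interval, and use them to select the radii so that $b$ is injective. The report then encodes $F$, and any bounded strictly proper scoring rule elicits it. This is the usual encoding argument; see Frongillo and Kash (2021).

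**Remark 3.4.** Relaxing the midpoint has a very different effect from relaxing the coverage. Suppose that first moments are finite, and for $M>0$ consider
$$S(x,t,y)=M(x^2-2xy)+(1-\alpha)t+(|y-x|-t)^+,$$
a penalised version of the objective of Rockafellar and Uryasev (2000). Its expectation has a unique minimiser. By the first order conditions, the resulting interval has coverage exactly $\alpha$, and its midpoint is within $(1-\alpha)/(2M)$ of the mean.

## 4 Prediction intervals with exact coverage

### 4.1 Anchors

**Definition 4.1.** An *anchor* is a non-constant, mixture-continuous functional $l\colon\mathcal M\to\mathbb R$ with a strict identification function $(V_x)_{x\in J}$, where $J=l(\mathcal M)$.

No regularity of $V$ in $x$ is assumed. The next lemma, proved in the Appendix, supplies what we need.

**Lemma 4.2.** *Let $l$ be an anchor.*

(i) *The set $J$ is an open interval. Each $V_x$ is unique up to a non-zero factor, which can be chosen so that $\bar V_x(F)$ has the sign of $x-l(F)$.*

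(ii) *On each $[x_1,x_2]\subset J$, the $V_x$ can be rescaled by positive factors so that $|V_x|\le C(|V_{x_1}|+|V_{x_2}|)$ and*
$$|x'-x|+\|V_{x'}-V_x\|\le|\tau(x')-\tau(x)|$$
*for some continuous, strictly increasing function $\tau$.*

(iii) *The functional $l$ is elicitable.*

We always use the orientation in (i). For $z=(x,t)$ with $x\in J$, let $I(z)=[x-t,x+t]$, $t>0$, in the *midpoint case*, and $I(z)=[x,t]$, $t>x$, in the *endpoint case*. Upper endpoints are handled by reflection. Define $T(F)=(l(F),t)$, where $t$ is the unique solution of $F(I(l(F),t))=\alpha$. We write $T_{\rm mid}$ and $T_{\rm end}$ for the two cases.

The functional $T_{\rm mid}$ is defined on $\mathcal M$, and $T_{\rm end}$ on $\mathcal M_l=\{F\in\mathcal M\mid F(l(F))<1-\alpha\}$. If $T(F_0)$ is defined and $F_1\in\mathcal M$, mixture-continuity of $l$ shows that $T((1-s)F_0+sF_1)$ is defined for small $s$ and tends to $T(F_0)$. In particular, integrability on a non-empty $\mathcal M_l$ implies integrability on $\mathcal M$.

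Put
$$W_z=\mathbb 1_{I(z)}-\alpha,\qquad g_z=(V_x,W_z)^\intercal,$$
so that $T(F)=z$ if and only if $\bar g_z(F)=0$. Call $x\in J$ *free* if the range of $T$ contains at least two points with first coordinate $x$.

Let $Z$ be the set of $z$ for which $g_z$ is balanced. By Lemmas 2.2 and 4.2, it is an open subset of the range of $T$, so the first coordinate of each of its points is free. Conversely, let $z$ be in the range and $x$ free. Then some $F$ has $\bar V_x(F)=0\ne\bar W_z(F)$. Since $V_x\neq0$, the components of $g_z$ are independent, and $z\in Z$.

If $S$ is strictly consistent for $T$, Lemma 2.2(iii) gives, for all $z,z'\in Z$, vectors $\lambda,\lambda'\in\mathbb R^2$ with
$$\lambda^\intercal g_z\le S_{z'}-S_z\le\lambda'^\intercal g_{z'}. \tag{4.1}$$
The following consequence replaces the symmetry of the Hessian used by Fissler et al. (2021). It is proved in the Appendix.

**Proposition 4.3.** *Let $T$ be elicitable and $(x,t_0)\in Z$. Scale $V$ as in Lemma 4.2(ii) on a neighbourhood of $x$. Let $B'$ be a non-degenerate compact interval in a sufficiently small neighbourhood of $t_0$. Let $x_n\to x$ with $x_n\ne x$, and put $\delta_n=|\tau(x_n)-\tau(x)|$. Then, along a subsequence and in the norm $\|\cdot\|$,*
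$$k(V_{x_n}-V_x)+\int\big(W_{(x_n,s)}-W_{(x,s)}\big)\,\mathrm d\mu_n(s)=a_nV_x+\int W_{(x,s)}\,\mathrm d\pi_n(s)+o(\delta_n). \tag{4.2}$$
*Here $k,a_n\in\mathbb R$, the $\pi_n$ are finite signed measures on $B'$, and the $\mu_n$ are non-negative measures on $B'$ whose masses converge to some $m\in(0,\infty)$. In the endpoint case, if each $V_\xi$ is locally bounded, then $k\ne0$.*

### 4.2 The midpoint given by an anchor

**Theorem 4.4.** *For any anchor, $T_{\rm mid}$ is elicitable if and only if no $x\in J$ is free, that is, if and only if the length of the interval is a function of its midpoint.*

*Proof.* If no $x$ is free, $T_{\rm mid}$ is a bijective image of $l$, and Lemma 4.2(iii) applies.

Suppose that $T_{\rm mid}$ is elicitable and $Z\ne\emptyset$. Since $Z$ is open and $\tau$ is monotone, we can choose $(x,t_0)\in Z$ such that $\tau$ has a finite derivative at $x$. Let $x_n=x+h_n$ with $h_n\downarrow0$, so that $\delta_n=O(h_n)$.

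Choose three disjoint intervals $B_1,B_2,B_3$ to which Proposition 4.3 applies. Take $\chi_1,\chi_2,\chi_3\in C_c^\infty(0,\infty)$ with $\chi_i'=\mathbb 1\{i=j\}$ on a neighbourhood of $B_j$. Define a $\|\cdot\|$-continuous linear map $\Pi$ into $\mathbb R^3$ by
$$(\Pi f)_i=\int f(y)\,\frac{\mathrm d}{\mathrm dy}\chi_i(|y-x|)\,\mathrm dy.$$
For $s\in B_j$ and small $h\ge0$,
$$(\Pi W_{(x+h,s)})_i=\chi_i(s+h)-\chi_i(s-h)=2h\,\mathbb 1\{i=j\}.$$

Pass to a subsequence along which (4.2) holds for all three intervals and $\Pi(V_{x_n}-V_x)/h_n$ converges, say to $\zeta$. Apply $\Pi$ to (4.2), divide by $h_n$ and take limits. With $e_j$ the unit vectors, this gives
$$k_j\zeta+2m_je_j\in\mathbb R\,\Pi V_x,\qquad m_j>0,\quad j=1,2,3.$$
Hence the two vectors $\zeta$ and $\Pi V_x$ span $\mathbb R^3$, a contradiction. ∎

The degenerate case does occur. An example is the interval with coverage $\alpha$ in the nested family $[-s,2s]$, $s>0$.

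### 4.3 An endpoint given by an anchor

We call an anchor a *weighted quantile* with weight $w$ if it has a strict identification function
$$V(x,y)=w(y)\,\mathbb 1\{y\le x\}+v(y),\qquad x\in J, \tag{4.3}$$
with $w>0$ on $J$. For positive integrable $w$, the choice $v=-\beta w$ gives the $\beta$-quantile of the distribution proportional to $w\,\mathrm dF$.

The representation (4.3) is unique up to one constant factor. Indeed, it satisfies
$$V_x=V_{x'}\quad\text{outside }[x,x'],\qquad x<x'. \tag{4.4}$$
For $x'$ near $x$, the function $V_x$ is not zero outside the interval between them. So the ratio of two scalings satisfying (4.4) is locally constant.

**Theorem 4.5.** *Let $l$ be an anchor.*

(i) *If $l$ is a weighted quantile and $\log w$ has locally bounded variation on $J$, then $T_{\rm end}$ is elicitable on $\mathcal M_l$.*

(ii) *Suppose that each $V_x$ is locally bounded and that every $x\in J$ is free. If $T_{\rm end}$ is elicitable on $\mathcal M_l$, then $l$ is a weighted quantile, with a version of $w$ for which $\log w$ has locally bounded variation on $J$.*

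*Proof.* Part (ii) is proved in the Appendix. For (i), take $w$ right-continuous on $J$, and put $k=1/w$ there. Define
$$A(x,y)=k(x)V(x,y)-\mathbb 1\{y\le x\}.$$
For $x<x'$ in $J$, we claim that
$$A(x',y)-A(x,y)=\int_{(x,x']}V(\xi,y)\,\mathrm dk(\xi). \tag{4.5}$$
This is immediate for $y\notin(x,x']$. At a continuity point $y\in(x,x')$ of $k$, both sides equal $k(x')(w(y)+v(y))-k(x)v(y)-1$.

Let $\nu$ be the sum of $|\mathrm dk|$ and Lebesgue measure on $J$. Let $H\colon\mathbb R\to(0,1)$ be continuous and strictly increasing, and fix $x_0\in J$. With oriented integrals over half-open intervals, set
$$S(x,t,y)=\int_{x_0}^xV(\xi,y)\,\mathrm d\nu(\xi)+H(t)\big(A(x,y)-\alpha\big)+\big(H(t)-H(y)\big)^+. \tag{4.6}$$
This is integrable, because $V_\xi$ is monotone in $\xi$.

Let $F\in\mathcal M_l$ and $x^*=l(F)$. By (4.5),
$$\bar S_{(x,t)}(F)-\bar S_{(x^*,t)}(F)=\int_{x^*}^x\bar V_\xi(F)\,\big(\mathrm d\nu(\xi)+H(t)\,\mathrm dk(\xi)\big).$$
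The integrating measure dominates Lebesgue measure, so the difference is positive for $x\ne x^*$. Since $\bar A_{x^*}(F)=-F(x^*)$, we also have
$$\bar S_{(x^*,t)}(F)=\text{const}+\int_{-\infty}^t\big(F(s)-F(x^*)-\alpha\big)\,\mathrm dH(s).$$
This is uniquely minimised where $F([x^*,t])=\alpha$. ∎

**Example 4.6.**

(i) Suppose that $w(y)=e^{\theta y}$ is integrable, and let $v=-\beta w$ with $\beta\in(0,1)$. We call the resulting anchor an *Esscher quantile*. It is translation equivariant, and
$$l(\mathcal N(0,s^2))=\theta s^2+s\,\Phi^{-1}(\beta). \tag{4.7}$$
For $\theta\neq0$, it is therefore not a quantile at any fixed level. If $\theta\le0$ and $\beta<1-\alpha$, then $F(l(F))\le\beta$, and the interval exists on all of $\mathcal M$. For $\theta=-1$, the function $k$ is strictly increasing, so the first term of (4.6) can be dropped. This leaves the strictly consistent score
$$S(x,t,y)=H(t)\big\{(e^{x-y}-1)^+-\beta e^{x-y}-\alpha\big\}+\big(H(t)-H(y)\big)^+.$$

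(ii) Let $w=1$ and $v=-\phi$, where $\phi$ is any measurable function with values in $(0,1-\alpha)$. The anchor is then the quantile at the distribution-dependent level $\bar\phi(F)$.

These examples are compatible with Proposition 4.10 of Fissler et al. (2021). For a continuous density $f$, the derivative of $\bar V_x(F)$ is $w(x)f(x)$, so their richness condition (d) fails, as it does for ordinary quantiles.

**Corollary 4.7.** *Let $\mathcal M$ be closed under translations, and let $l$ be a translation equivariant anchor.*

(i) *$T_{\rm mid}$ is not elicitable.*

(ii) *Suppose that each $V_x$ is locally bounded and $\mathcal M_l\ne\emptyset$. Then $T_{\rm end}$ is elicitable if and only if $l$ is an Esscher quantile. If $l$ is also scale equivariant, this holds if and only if $l$ is a quantile.*

*Proof.* By equivariance, $J=\mathbb R$, every $x$ is the first coordinate of some $z$ in the range of $T$, and either all $x$ are free or none is. If none is, the intervals have a fixed length, and $V_x$ is proportional to $W_z$ by Lemma 2.2(i). Every $F\in\mathcal M$ would then give mass $\alpha$ to an interval of that length. This fails for a Gaussian with large variance. So all $x$ are free, and (i) follows from Theorem 4.4.

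In (ii), sufficiency is Theorem 4.5(i). For necessity, Theorem 4.5(ii) gives (4.3) with $w$ positive and right-continuous. For each $h$, the function $V(x+h,y+h)$ is another such representation. By uniqueness, $w(\cdot+h)=\kappa(h)w$ and $v(\cdot+h)=\kappa(h)v$ for some $\kappa(h)>0$. Thus $w(y)=w(0)e^{\theta y}$, and $v/w$ is almost everywhere equal to a constant $-\beta$. Since $V_x$ changes sign, $\beta\in(0,1)$. By (4.7), scale equivariance forces $\theta=0$. ∎

## 5 Connections to the literature

### 5.1 Interval forecasts

The closest results are Propositions 4.10 and 4.12 of Fissler et al. (2021), which concern exact coverage and smooth expected scores. Their example class of finite Gaussian mixtures is covered here. That paper and Brehmer and Gneiting (2021) also give impossibility results for the shortest interval, and for an unspecified interval with given coverage. Pouplin et al. (2024) propose a loss that targets coverage without fixing quantile levels, but do not prescribe an anchor. Fissler and Hoga (2024) evaluate two-stage functionals by vector-valued, lexicographically ordered scores, to which our bounds do not apply.

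Our results concern reports consisting of the interval alone. We do not treat auxiliary reports, nor do we classify endpoint anchors that violate the hypotheses of Theorem 4.5(ii).

### 5.2 Structure of consistent scores

The inequalities (3.2) and (4.1) are finite-difference versions of Osband's principle (Osband, 1985; Fissler & Ziegel, 2016). Jia (2026) recently determined the identifiable elicitation complexity of central moments without regularity of the loss. Our estimate (A.1) plays the role of the tangent estimate in Lemma 7 of that paper. The main theorem there concerns exact recovery of a target from an identifiable report, whereas the radius in Theorem 3.1 is neither prescribed nor assumed identifiable.

Lemma 4.2 follows the approach of Steinwart et al. (2014). The representation (A.3) is a conditional analogue of the mixture representations of Ehm et al. (2016). Eliciting a minimiser together with its Bayes risk, as in Corollary 3.2, is due to Frongillo and Kash (2021), and reweighted functionals appear in Gneiting (2011). The device in (4.6) of dominating a bounded cross term by a quantile-type score is used by Fissler and Ziegel (2021). The additional observation here is that, by (4.5), the mass below a weighted quantile is a stationary value of an expected loss.

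## Appendix: Omitted technical proofs

### Proof of Lemma 4.2

(i) Mixture-continuity makes $J$ an interval. As $l$ is non-constant, $V_x\ne0$, so $V_x$ is balanced. By Lemma 2.2(iii), any other strict identification function satisfies $\tilde V_x\ge\lambda V_x$ for some $\lambda$. The difference has expectation zero when $l(F)=x$, and hence vanishes.

On each of the non-empty convex sets $\{\bar V_x>0\}$ and $\{\bar V_x<0\}$, the sign of $l-x$ is constant. Along a segment joining them, $l$ takes the value $x$ at exactly one point, which is interior. Each level set of $l$ on the segment is the zero set of an affine function. So $l$ is injective there, and hence strictly monotone. The two signs are therefore opposite, and $x$ is interior to $J$.

(ii) Choose $F_0,F_1$ with $l(F_0)<x_1$ and $l(F_1)>x_2$. By mixture-continuity, we may assume $F_0\ge\varepsilon\,\mathcal N(0,1)$ as measures, for some $\varepsilon>0$. Rescale so that $\bar V_x(F_0)-\bar V_x(F_1)=1$. Then $s(x)=\bar V_x(F_0)\in(0,1)$ is the inverse of $s\mapsto l((1-s)F_0+sF_1)$. It is thus continuous and strictly increasing.

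For $x<x'$, Lemma 2.2(iii) gives $V_{x'}\ge\lambda V_x$. Integrating under $F_0$ and $F_1$ yields
$$\frac{1-s(x')}{1-s(x)}\le\lambda\le\frac{s(x')}{s(x)}.$$
So $\lambda$ stays in a compact subset of $(0,\infty)$. Applying this to the pairs $(x_1,x)$ and $(x,x_2)$ gives the bound on $|V_x|$. Moreover, $|\lambda-1|\le C(s(x')-s(x))$, and
$$\|V_{x'}-\lambda V_x\|\le\varepsilon^{-1}\big(s(x')-\lambda s(x)\big)\le C\big(s(x')-s(x)\big).$$
Take $\tau(x)=x+Cs(x)$ with $C$ large.

(iii) Divide $J$ into a locally finite family of adjacent compact intervals, and scale as in (ii) on each. By dominated convergence, $\xi\mapsto V_\xi$ is piecewise continuous in every $L^1(F)$. The Riemann integral $\int_{x_0}^xV_\xi\,\mathrm d\xi$ therefore defines an integrable function with expectation $\int_{x_0}^x\bar V_\xi(F)\,\mathrm d\xi$. By (i), it is strictly consistent. ∎

### Proof of Proposition 4.3

Let $S$ be strictly consistent, put $z_0=(x,t_0)$, and let $c$ be the constant of Lemma 2.2(ii) for $g_{z_0}$. Choose a compact rectangle $R=X\times B\subset Z$, with $z_0$ in its interior, on which $\|g_z-g_{z_0}\|\le c/2$. We prove the claim for $B'\subset\operatorname{int}B$.

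*Step 1: a basic estimate.* If $z,z'\in R$ and $\lambda^\intercal g_z\le D\le\lambda'^\intercal g_{z'}$, then
$$|\lambda|+|\lambda'|\le C\|D\|,\qquad\|D-\lambda^\intercal g_z\|\le C\|D\|\,\|g_{z'}-g_z\|. \tag{A.1}$$
The first bound follows from Lemma 2.2(ii), since $(\lambda^\intercal g_z)^+\le D^+$ and $(\lambda'^\intercal g_{z'})^-\le D^-$. Next, the inequality $(\lambda-\lambda')^\intercal g_z\le\lambda'^\intercal(g_{z'}-g_z)$ gives $|\lambda-\lambda'|\le C|\lambda'|\,\|g_{z'}-g_z\|$. The second bound now follows from
$$0\le D-\lambda^\intercal g_z\le(\lambda'-\lambda)^\intercal g_z+\lambda'^\intercal(g_{z'}-g_z).$$

*Step 2: limits of scores.* Let $z_n\to z\in\operatorname{int}R$, and put $D_n=S_{z_n}-S_z$. By (4.1) and (A.1), the distance of $D_n$ from the span of the components of $g_z$ is $o(\|D_n\|)$.

Suppose that $\|D_n\|\to\infty$ along a subsequence. Along a further subsequence, $S_{z_n}/\|D_n\|$ converges to some $f=\lambda^\intercal g_z\ne0$. Fix $z'\in R$, and divide the inequality $S_{z_n}-S_{z'}\ge\lambda_n^\intercal g_{z'}$ from (4.1) by $\|D_n\|$. The rescaled coefficients are bounded by (A.1), so in the limit $f\ge\lambda'^\intercal g_{z'}$ for some $\lambda'$. Thus $\bar f(F)\ge0$ whenever $T(F)\in R$.

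Now take $F_0\in T^{-1}(z)$ and $F_1$ with $\bar f(F_1)<0$, which is possible since $g_z$ is balanced. For small $s>0$, the mixture $F=(1-s)F_0+sF_1$ has $T(F)\in R$ and $\bar f(F)<0$. This is a contradiction.

Hence $(D_n)$ is bounded, and along a subsequence $S_{z_n}\to\sigma=S_z+\lambda_*^\intercal g_z$ for some $\lambda_*$. Passing to the limit in (4.1), again with bounded coefficients, we obtain for every $z'\in R$ vectors $\lambda,\lambda'$ with
$$\lambda^\intercal g_z\le S_{z'}-\sigma\le\lambda'^\intercal g_{z'}. \tag{A.2}$$
Write $G(F)=\bar S_{T(F)}(F)$. We record three consequences.

(a) We have $\bar\sigma(F)\ge G(F)$ whenever $T(F)\in R$, with equality if $T(F)=z$.

(b) The distance of $S_{z_n}-\sigma$ from the span of the components of $g_z$ is $o(\|g_{z_n}-g_z\|)$. To see this, apply (A.1) to (A.2) with $z'=z_n$.

(c) If each $V_\xi$ is locally bounded, then $S_{z_n}-\sigma\to0$ in $L^\infty$ on bounded sets. Indeed, the coefficients in (A.2) with $z'=z_n$ tend to zero, and by Lemma 4.2(ii) the $g_{z_n}$ are uniformly bounded on bounded sets.

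*Step 3: a mixture representation.* Let $\xi\in X$, let $t<t'$ in $B$, and put $K=S_{(\xi,t')}-S_{(\xi,t)}$. We claim that
$$K=kV_\xi+\int W_{(\xi,s)}\,\mathrm d\mu(s),\qquad|k|+\mu([t,t'])\le C\|K\|, \tag{A.3}$$
for some $k\in\mathbb R$ and some non-negative measure $\mu$ on $[t,t']$.

Take a partition $(s_i)$ of $[t,t']$ with small mesh $\eta$. By (4.1),
$$D_i:=S_{(\xi,s_{i+1})}-S_{(\xi,s_i)}\ge k_iV_\xi+m_iW_{(\xi,s_i)}.$$
Integrating under some $F\in T^{-1}(\xi,s_{i+1})$ shows that $m_i>0$. Both vectors $g$ involved have first component $V_\xi$, so (A.1) also applies to $D_i-k_iV_\xi$. It gives
$$\|D_i-k_iV_\xi-m_iW_{(\xi,s_i)}\|\le C\eta\,\|D_i-k_iV_\xi\|.$$
For small $\eta$, the left side is therefore at most $C\eta\,m_i$.

With $k=\sum k_i$ and $m=\sum m_i$, the function $K$ is thus within $C\eta m$ of $kV_\xi+\sum m_iW_{(\xi,s_i)}$. The latter is a convex combination of the functions $(k,m)\,g_{(\xi,s_i)}$. By the choice of $R$, its norm is at least $c|(k,m)|/2$. Hence $|k|+m\le C\|K\|$ for small $\eta$. Let $\eta\to0$ along a sequence for which $k$ converges and the measures with masses $m_i$ at $s_i$ converge weakly. Since $s\mapsto W_{(\xi,s)}$ is norm-continuous, (A.3) follows.

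*Step 4: conclusion.* Write $B'=[t,t']$. By Step 2, along a subsequence, $S_{(x_n,t)}\to\sigma$ and $S_{(x_n,t')}\to\sigma'$. By Step 3,
$$K_n:=S_{(x_n,t')}-S_{(x_n,t)}=k_nV_{x_n}+\int W_{(x_n,s)}\,\mathrm d\mu_n(s),$$
and we may assume that $k_n\to k$ and $\mu_n\to\mu$ weakly. Thus
$$K:=\sigma'-\sigma=kV_x+\int W_{(x,s)}\,\mathrm d\mu(s).$$
By (b), $K_n-K$ is within $o(\delta_n)$ of the span of $V_x$, $W_{(x,t)}$ and $W_{(x,t')}$. Subtracting the last two displays, and using $(k_n-k)(V_{x_n}-V_x)=o(\delta_n)$, gives (4.2).

Suppose that $m:=\mu(B')=0$. Take $F\in T^{-1}(x,t)$ and $F'\in T^{-1}(x,t')$, and put $F''=(F+F')/2$. Then $T(F'')=(x,t'')$ with $t<t''<t'$. By (a), $\bar\sigma(F)=G(F)$ and $\bar\sigma(F')=\bar\sigma'(F')=G(F')$. Strict consistency and (a) now give the contradiction
$$G(F'')>\tfrac12\big(G(F)+G(F')\big)=\bar\sigma(F'')\ge G(F'').$$

Finally, suppose that $k=0$ in the endpoint case with each $V_\xi$ locally bounded. Between $x$ and $x_n$, the modulus of $K_n-K$ is then $m+o(1)$, uniformly. This contradicts (c). ∎

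### Proof of Theorem 4.5(ii)

A *test function* is a bounded measurable function with compact support, and $\langle h,f\rangle=\int hf\,\mathrm dy$. For $z_0\in Z$, call a compact rectangle $X\times B\subset Z$ with $z_0$ in its interior *small* if $X\cap B=\emptyset$ and no non-trivial combination of the components of $g_{z_0}$ is non-negative outside $X\cup B$. Since $\|g_{z_0}\mathbb 1_{X\cup B}\|\to0$ as the rectangle shrinks, Lemma 2.2(ii) shows that every sufficiently small rectangle around $z_0$ has this property.

*Step 1.* Scale $V$ as in Lemma 4.2(ii) on a neighbourhood of $x\in J$. Let $f$ be a test function that vanishes near $x$ and satisfies $\langle V_x,f\rangle=0$. We claim that
$$\langle V_{x'},f\rangle=o\big(|\tau(x')-\tau(x)|\big)\qquad\text{as }x'\to x. \tag{A.4}$$

Since $x$ is free, there is a small rectangle $X\times B$ around some $(x,t_0)\in Z$. Choose disjoint intervals $B_1,B_2\subset B$ to which Proposition 4.3 applies. Fix $s_j\in B_j$ and put $W_j=W_{(x,s_j)}$.

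The functions $V_x,W_1,W_2$ are linearly independent outside $X\cup B_1\cup B_2$. Indeed, if $aV_x+a_1W_1+a_2W_2$ vanishes there, smallness gives $a=a_1+a_2=0$. The gap between $B_1$ and $B_2$ then gives $a_1=0$.

We can therefore add to $f\mathbb 1_{B_2}$ a test function vanishing on $X\cup B_1\cup B_2$ so that the sum $f_1$ satisfies
$$\langle V_x,f_1\rangle=\langle W_1,f_1\rangle=0,\qquad\langle W_2,f_1\rangle=\langle W_2,f\rangle.$$
Put $f_2=f-f_1$. Each $f_j$ vanishes near $x$ and on $B_j$, and annihilates $V_x$ and $W_j$. It thus annihilates $W_{(x',s)}$ for all $s\in B_j$ and all $x'$ near $x$.

Given $x_n\to x$, pair (4.2) for $B_j$ with $f_j$. As $k\neq0$, we get $\langle V_{x_n},f_j\rangle=o(\delta_n)$ for $j=1,2$ along a subsequence. Since the sequence was arbitrary, (A.4) follows.

*Step 2.* Around any point of $J$, there are an open interval $N$ and a test function $f_0$ vanishing on $N$ such that $\langle V_\xi,f_0\rangle>0$ for $\xi\in N$. Put $\tilde V_\xi=V_\xi/\langle V_\xi,f_0\rangle$.

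Let $x<x'$ in $N$, and let $f$ be a test function vanishing near $[x,x']$. At each $\xi\in[x,x']$, apply (A.4) to $f-\langle\tilde V_\xi,f\rangle f_0$. This shows that $\langle\tilde V_\xi,f\rangle$, as a function of $\tau(\xi)$, has derivative zero at every such point. It is therefore constant, and $\tilde V$ satisfies (4.4) on $N$.

Scalings with this property differ by constant factors on overlaps, so they patch together along the interval $J$. From now on, $V$ denotes the resulting scaling, for which (4.4) holds throughout $J$. The prescriptions $u=V_x$ on $(-\infty,x)$ and $v=V_x$ on $(x,\infty)$ are then consistent as $x$ varies. Extend $u$ and $v$ by zero where they are undefined. We obtain (4.3) with $w=u-v$, and $u,v$ are locally bounded on $J$.

For $x<x'$ and $l(F)=x$, we have $\int_x^{x'}w\,\mathrm dF=\bar V_{x'}(F)>0$. Hence
$$w>0\ \text{ on a set of positive measure in every subinterval of }J. \tag{A.5}$$

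*Step 3.* It remains to prove that $w$ has a positive version with $\log w$ of locally bounded variation. Let $x_0\in J$, and let $R=X\times B$ be a small rectangle around some $z_0=(x_0,t_0)\in Z$.

Outside $X\cup B$, we have $g_z=g_{z_0}$ for all $z\in R$. Smallness therefore forces $\lambda=\lambda'$ in (4.1), and $S_{z'}-S_z=\lambda^\intercal g_{z_0}$ outside $X\cup B$. Let $p_1(z),p_2(z)$ be the coefficients of $S_z-S_{z_0}$ in this representation. With $\Delta p_i=p_i(z')-p_i(z)$, inequality (4.1) becomes
$$\Delta p_1\,V_x+\Delta p_2\,W_z\le S_{z'}-S_z\le\Delta p_1\,V_{x'}+\Delta p_2\,W_{z'}\qquad\text{on }\mathbb R. \tag{A.6}$$

For $t<t'$, evaluating (A.6) on $(t,t')$ gives $p_2(x,t)\le p_2(x',t')$ for all $x,x'\in X$. For $x=x'$ the inequality is strict, as one sees by integrating the left inequality under some $F\in T^{-1}(z')$. It follows that $p_2(\cdot,t)$ is constant whenever $t\in\operatorname{int}B$ is a continuity point of the monotone function $p_2(x_0,\cdot)$. Fix two such points $t<t'$, and put $m=p_2(x_0,t')-p_2(x_0,t)>0$.

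For $s\in\{t,t'\}$ and $x<x'$, inequality (A.6) reads
$$\Delta p_1\,v\le S_{(x',s)}-S_{(x,s)}\le\Delta p_1\,u\qquad\text{on }(x,x'). \tag{A.7}$$
By (A.5), $\Delta p_1\ge0$. Thus $p_1(\cdot,t)$ and $p_1(\cdot,t')$ are non-decreasing, and $k=p_1(\cdot,t')-p_1(\cdot,t)$ has bounded variation on $X$.

For $z=(x,t)$ and $z'=(x,t')$, the outer terms of (A.6) agree on $X$. Hence
$$S_{(x,t')}-S_{(x,t)}=k(x)V_x+mW_{(x,t)}\qquad\text{on }X.$$
Subtract this identity at $x$ from the one at $x'>x$, and use (A.7). For almost every $y\in(x,x')$,
$$|k(x')u(y)-k(x)v(y)-m|\le C\sum_{s\in\{t,t'\}}\big(p_1(x',s)-p_1(x,s)\big).$$
Let $x\uparrow y$ and $x'\downarrow y$ through the rationals, where $y$ is a continuity point of both monotone functions. We obtain $k(y)w(y)=m$ for almost every $y\in X$.

Let $M$ bound $|w|$ on $X$. By (A.5), every subinterval of $X$ contains points with $k\ge m/M$. Thus the right limits satisfy $k(y+)\ge m/M$ on the interior of $X$. There, $m/k(\cdot+)$ is a positive, right-continuous version of $w$ whose logarithm has bounded variation. Right-continuous versions agree on overlaps, which completes the proof. ∎
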